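# A Dichotomy for Learning Ordered Geometric Patterns with Marked Points

Claude

*Autonomous unpublished manuscript*

**Abstract.** Goldman and Scott (1999) gave an efficient statistical query algorithm for one-dimensional geometric patterns, and asked about patterns that also record the direction or size of each change in intensity. We determine how far their result extends when points carry marks from a fixed finite similarity graph and are matched in left-to-right order. Their class is the case of one mark. If the graph has no induced four-vertex path, four-cycle or claw, we give an efficient noise-tolerant algorithm. For every other graph, statistical query learning has cost $2^{k^{1-o(1)}}$ on patterns of $k$ points, and PAC learning is at least as hard as learning Boolean formulas. We also study unit balls of one-dimensional signatures under the Fréchet distance. These are efficiently learnable when negative examples lie at distance more than 3 from the target, but both lower bounds hold when they lie at distance at least 3.

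**Keywords:** geometric patterns, statistical query model, lower bounds, Fréchet distance, landmark matching

## 1. Introduction

We ask how much information the points of a geometric pattern can carry before the pattern becomes hard to learn. In the problem of Goldman and Scott (1999), the target has at most $k$ points on the line and an instance has at most $n$. The instance is positive when the two sets are within Hausdorff distance 1. Their algorithm runs in polynomial time, tolerates classification noise, and uses a sample polynomial in $k$ and $\log n$.

We give each point a *mark*, and let a fixed finite graph $G$ say which marks are similar. An instance is positive if it can be matched to the target from left to right so that matched points are close and have similar marks. With one mark this is exactly the original class.

Our main result is a dichotomy. Call $G$ *tame* if it has no induced four-vertex path, four-cycle or claw $K_{1,3}$.

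- For tame $G$, all three guarantees above still hold (Theorem 3).
- For any other $G$ and $n\ge k$, a statistical query algorithm needs $2^{k^{1-o(1)}}$ queries or correspondingly small tolerance. Moreover, no polynomial-time PAC algorithm exists unless RSA can be inverted (Theorem 4).

The query bound is nearly tight, since time $2^{O(k)}\mathrm{poly}(n)$ suffices at fixed accuracy for every fixed $G$. As an example, suppose the marks are levels and neighboring levels are similar. Then three levels can be learned efficiently from statistical queries, and four cannot.

Our second result concerns raw arrays of intensities under the discrete or continuous Fréchet distance. One stored positive example is a perfect classifier if all negative examples are more than three radii from the target. At three radii, both lower bounds already hold (Theorem 5). With real entries, no separation promise and $n\ge k^3$, the statistical query bound rises to $n^{\Omega(k)}$ (Theorem 6).

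Section 2 gives the motivation and Section 3 the background. Section 4 defines the class. Section 5 presents the algorithm and Section 6 the lower bound. Section 7 treats raw signatures, and Section 8 lists open questions.

## 2. Marks and the landmark matching problem

In landmark matching, a robot records a one-dimensional array of intensities, called a *signature*, and must decide whether it is near a known location. Goldman and Scott keep only the positions at which the intensity changes sharply. Their experiments suggested that this discards too much. Among their open problems is the use of other metrics that retain the direction or magnitude of each change.

Magnitudes are measured imprecisely, so similarity between them need not be transitive. This is why we use a graph.

We also require matching to respect order, because a small movement of the robot usually preserves the order of what it sees. For unmarked points this requirement is automatic. For marked points it is a modeling choice, and our lower bounds depend on it. Without it, a numerical mark is just a second coordinate, and discretized patterns of constant dimension are learnable (Goldman, Kwek, & Scott, 1997).

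## 3. Background

### 3.1. The PAC learning model

Examples come from an unknown distribution $\mathcal D$. With probability $1-\delta$, the learner must output a hypothesis of error at most $\epsilon$. Any polynomial-time evaluable hypothesis is allowed, and operations on reals have unit cost. We use prediction-preserving reductions (Pitt & Warmuth, 1990) from the following problem.

**Theorem 1 (Kearns & Valiant, 1994).** *If Boolean formulas are PAC learnable in polynomial time, then RSA can be inverted and Blum integers can be factored in probabilistic polynomial time.*

### 3.2. The statistical query model

A statistical query (SQ) of tolerance $\tau$ returns, to within $\pm\tau$, the probability that a predicate holds for a correctly labeled example. The learner may also draw unlabeled examples. Goldman and Scott use relative queries with parameters $\mu,\theta$. Each can be answered by one query of tolerance $\mu\theta/3$ (Aslam & Decatur, 1998), so our lower bounds cover them.

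**Theorem 2 (Kearns, 1998).** *An SQ algorithm of tolerance $\tau$ with finite query space $\mathcal Q$ can be simulated under classification noise of rate $\eta\le\eta_b<1/2$. The sample size is polynomial in $1/\tau$, $1/\epsilon$, $1/(1-2\eta_b)$ and $\log(|\mathcal Q|/\delta)$, and the time overhead is polynomial.*

Suppose an algorithm makes at most $Q$ queries of tolerance at least $\tau$, and reaches error at most $1/2-\tau$ with probability at least $1/2$. We call $(Q+1)/\tau^2$ its *cost*. The next bound is essentially that of Blum et al. (1994).

**Lemma 1.** *If a class contains $R$ concepts that are pairwise uncorrelated under $\mathcal D$, then every SQ algorithm for it has cost at least $2R$, even if it knows $\mathcal D$.*

**Proof:** View the concepts as orthonormal $\pm1$-valued functions $f$. A query has the form $\chi_0+\chi_1f$ with $|\chi_1|\le1/2$. Fix the learner's randomness, including its unlabeled examples, and answer each query by $\mathrm E\chi_0$. By Bessel's inequality, each answer is invalid for at most $1/(4\tau^2)$ targets. Likewise, the final hypothesis has correlation at least $2\tau$ with at most $1/(4\tau^2)$ targets. The success probability on a random target is therefore at most $(Q+1)/(4\tau^2R)$. □

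### 3.3. Earlier work on ordered matching

Fréchet balls have small VC dimension (Driemel et al., 2021). On the line it is $O(k\log(kn))$ (Brüning et al., 2023), so the obstacle to learning them is computational.

The closest learning result is that of Angluin et al. (2013). They prove cryptographic hardness for the concepts "contains a given subsequence", using greedy matching as a counter. We use that idea too, and our claw case is a subsequence problem.

Abboud and Bringmann (2018) encode formulas in the Fréchet distance of planar curves. Buchin, Ophelders, and Speckmann (2019) encode Orthogonal Vectors in one-dimensional curves with a gap of 3, and observe that the triangle inequality prevents a larger gap. Both papers concern the time needed to compute the distance. We know of no earlier classification of the learnable similarity relations, and of no earlier SQ lower bound for Fréchet balls.

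## 4. The class of marked geometric patterns

Marks are the vertices of $G$. Two marks are *similar* if they are equal or adjacent. A *marked pattern* is a nonempty increasing sequence of reals, each with a mark. We write $p_i$ and $v_i$ for the positions and marks of the target $P$, and $x_j$ and $y_j$ for those of an instance $X$.

An *alignment* of $k$ items with $n$ items is a list of integer intervals $[l_1,r_1],\dots,[l_k,r_k]$ such that

$$l_1=1,\qquad r_k=n,\qquad l_i\le r_i,\qquad r_i\le l_{i+1}\le r_i+1 .$$

It pairs $i$ with every $j\in[l_i,r_i]$. Equivalently, the pairs form a path from $(1,1)$ to $(k,n)$ in which each step increases one or both coordinates by 1. An alignment is *legal* if it pairs only similar marks. Two words of marks *match* if they have a legal alignment. Matching is symmetric, and repeating a letter does not affect it.

**Definition 1.** The concept $C_P$ contains $X$ if some legal alignment satisfies $|p_i-x_j|\le1$ for all of its pairs. The class $\mathcal C^G_{k,n}$ consists of these concepts for targets of at most $k$ points, on instances of at most $n$ points.

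With one mark, this is the class of Goldman and Scott. Such an alignment clearly implies Hausdorff distance at most 1. Conversely, suppose that distance is at most 1, and let $[\lambda_i,\rho_i]$ be the indices of the points within distance 1 of $p_i$. These intervals are nonempty, their endpoints are nondecreasing, and they cover all indices. So $r_i=\rho_i$, $l_1=1$ and $l_{i+1}=\max(\lambda_{i+1},\rho_i)$ give the required alignment.

## 5. A covering algorithm

This section proves the positive half of the dichotomy.

**Theorem 3.** *Fix $G$. The class $\mathcal C^G_{k,n}$ is learnable from unlabeled examples and statistical queries of tolerance $\Omega(\epsilon/(k^2\ln(3/\epsilon)))$, in time $2^{O(k)}\mathrm{poly}(n,1/\epsilon,\log(1/\delta))$. If $G$ is tame, the time is polynomial in $k$ as well. Under classification noise, the sample size is polynomial in $k$, $\log n$, $1/\epsilon$, $\log(1/\delta)$ and $1/(1-2\eta_b)$.*

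We write each concept as a conjunction of at most $k^2$ tests, show that a tame graph has few kinds of test, and then cover greedily. The first lemma uses the standard lattice argument behind the theorem of Baker and Pixley (1975).

**Lemma 2.** *$X\in C_P$ if and only if, for every two indices $i,i'$ of $P$ (possibly equal), some legal alignment has $x_{l_i}\ge p_i-1$ and $x_{r_{i'}}\le p_{i'}+1$.*

**Proof:** Membership means that one legal alignment meets all these lower and upper constraints at once. So the condition is necessary.

Legal alignments are closed under coordinatewise minimum and maximum. Indeed, both operations preserve the inequalities defining an alignment. The minimum of two intervals lies inside the one with the smaller left end, and their maximum lies inside the one with the larger right end. So legality is also preserved.

Let $A^{i,i'}$ be an alignment for the pair $i,i'$. Then $\min_{i'}A^{i,i'}$ meets the $i$th lower constraint and all upper constraints. Hence $\max_i\min_{i'}A^{i,i'}$ meets every constraint. □

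**Lemma 3.** *In each component of a tame graph, the marks can be labeled $+$, $-$ or $*$ so that two marks are dissimilar exactly when one is $+$ and the other is $-$. At least one mark is labeled $*$.*

**Proof:** A connected tame graph has a vertex adjacent to all others (Wolk, 1962). To see this, take $v$ of maximum degree and suppose that $v,u,w$ is an induced path. Since $\deg v\ge\deg u$, some neighbor $z\ne u$ of $v$ is not adjacent to $u$. Then $z,v,u,w$ induce a path or a cycle, a contradiction.

Label all such universal vertices of the component $*$. The remaining graph has no universal vertex, so it is empty or disconnected. It has no three pairwise nonadjacent vertices, since they would form a claw with a $*$. If nonempty, it therefore consists of two cliques with no edges between them. Label these $+$ and $-$. □

For a word $w$ over $\{+,-,*\}$, obtain $\mathrm{red}(w)$ by deleting the stars and then collapsing each run of equal letters to one letter. If $w$ has no star, let $\bar w=\mathrm{red}(w)$. Otherwise let $\bar w$ consist of the first letter of $w$, a star, $\mathrm{red}(w)$, a star, and the last letter of $w$. Because $\mathrm{red}(w)$ alternates, words of length at most $k$ have only $O(k)$ *normal forms* $\bar w$.

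**Lemma 4.** *The words $w$ and $\bar w$ match the same words.*

**Proof:** If $w$ has no star, the two differ only by repetitions. Otherwise both contain a star, and they have the same first letter, last letter and reduced word. It therefore suffices to show that a word $w$ with $w_{i_0}=*$ matches $y$ exactly when

1. their first letters are similar and their last letters are similar, and
2. $y$ contains a star, or $\mathrm{red}(w)$ is a subsequence of $y$.

Condition 1 is clearly necessary. If $y$ has no star, each signed letter of $w$ is paired with an equal letter, and opposite letters have different partners. So condition 2 is necessary. For sufficiency there are two cases.

*Case 1: $y_{j_0}=*$ for some $j_0$.* From a similar pair $(i,j)$ with $i<i_0$ and $j<j_0$, some step leads to a similar pair. For if both $(i+1,j)$ and $(i,j+1)$ are dissimilar, then $w_i$ and $y_j$ are signed and hence equal, so $w_{i+1}=y_{j+1}$. Walk from $(1,1)$ until $i=i_0$ or $j=j_0$, and then follow that star to $(i_0,j_0)$. Walking backward from the last pair in the same way completes the path.

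*Case 2: $y$ has no star.* We may assume that $y$ alternates. By condition 2, there is a nondecreasing sign-preserving map $\psi$ from the signed letters of $w$ into $y$. Read $w$ from the pair $(1,1)$, advancing $j$ together with $i$ only when the next letter of $w$ is opposite to $y_j$. By induction, $j\le\psi(i)$ at each signed letter. So we reach a pair $(i_0,j')$. Reading from the right gives $j\ge\psi(i)$ at each signed letter, and reaches a pair $(i_0,j'')$. Since $\psi$ is nondecreasing, $j'\le j''$. Pair the star with $[j',j'']$. □

Split a pattern into *segments*, the maximal runs whose marks lie in one component of $G$. In a legal alignment, a step that enters a new segment of one pattern must enter a new segment of the other. Thus $X\in C_P$ exactly when both have the same number of segments and each segment of $X$ lies in the concept of the corresponding segment of $P$.

**Definition 2.** A *test* consists of two thresholds $\alpha,\beta$ and a *shape*. The shape lists integers $1\le t\le g\le k$, nonempty words $w^1,\dots,w^s$ with $s\le3$, and indices $q,q'\le s$. The test accepts $X$ if $X$ has exactly $g$ segments and there is an alignment $[l_1,r_1],\dots,[l_s,r_s]$ with its $t$th segment such that:

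- each $w^i$ matches the marks in $[l_i,r_i]$;
- point $l_q$ has position at least $\alpha$, and point $r_{q'}$ has position at most $\beta$.

A test can be evaluated in polynomial time by dynamic programming.

**Proof [Theorem 3]:** Apply Lemma 2 to each segment of $P$. Cutting its word before letter $i$ and after letter $i'$ leaves at most three nonempty pieces, so the condition for $i,i'$ is a test. Hence $C_P$ is a conjunction of at most $K=k^2$ tests.

The words in each of these tests have total length at most $k$, so there are $2^{O(k)}$ possible shapes. If $G$ is tame, choose one mark for each label in each component, and replace the words by their normal forms. By Lemmas 3 and 4 the tests are unchanged, and only $O(k^5)$ shapes are needed.

Put $T=\lceil K\ln(3/\epsilon)\rceil$ and $\xi=\epsilon/(9T)$. We use the covering scheme of Goldberg, Goldman, and Scott (1996) and Goldman and Scott (1999), with tolerance $\xi$.

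1. Draw $m$ unlabeled examples. The *candidates* are the tests of the above shapes in which $\alpha$ is a sampled position or $+\infty$, and $\beta$ is a sampled position or $-\infty$.
2. Keep the candidates whose estimated false negative probability is at most $2\xi$.
3. Start with the always true hypothesis. For $T$ rounds, intersect it with the kept candidate estimated to remove the most false positive probability.

Let $\phi$ be one of the target's tests. Raising $\alpha$ and lowering $\beta$ to the nearest allowed values gives a candidate $\phi'$ that implies $\phi$ and agrees with it on the sample. The new thresholds are specified by at most two examples, and the other examples are independent of these. By a union bound, $\Pr[\phi'\ne\phi]\le\xi$ for all of the target's tests, except with probability

$$K(mn+1)^2(1-\xi)^{m-2}.$$

This is at most $\delta$ for some $m=O(\xi^{-1}\log(kn/(\xi\delta)))$. Outside this event, every $\phi'$ is kept.

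Each negative example is rejected by some $\phi'$. So one round reduces a false positive probability $e$ to at most $(1-1/K)e+2\xi$. After $T$ rounds it is at most $\epsilon/3+2K\xi<2\epsilon/3$. The false negative probability is at most $3T\xi=\epsilon/3$.

The time bounds follow from the number of candidates. Once step 1 is complete, each query is specified by at most $T+1$ candidates. Theorem 2 then gives the sample bound under noise. □

## 6. The lower bound

Call a class with size parameters $k,n$ *hard* if it has both of the following properties.

- For $n\ge k$ and $k$ sufficiently large, every SQ algorithm has cost at least $2^{\,k\cdot2^{-O(\sqrt{\log k})}}$.
- A polynomial-time PAC algorithm for it, even for noise-free examples, would yield one for Boolean formulas.

**Theorem 4.** *If $G$ is not tame, then $\mathcal C^G_{k,n}$ is hard.*

The proof passes through a scheduling problem in which the target supplies travel times and the instance supplies departure times. Section 6.1 builds the schedules, and Section 6.2 converts them into patterns.

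### 6.1. Details of the construction

Let $F(a,b)$ be a function with values in $\{0,1\}$.

**Definition 3.** A *timetable* of length $L$ is a sequence of *legs* $(c_t,M_t)$, $1\le t\le L$. The integer $c_t$ depends only on $a$ and may be negative. The residue class $M_t\subseteq\mathbb Z$ depends only on $b$. The *run* from $z_0$ is given by

$$z_t=\min\{z\in M_t:\ z\ge z_{t-1}+c_t\}.$$

For positive integers $u$ and $W$, the timetable *computes $F$ with unit $u$ and width $W$* if, for all $a,b$ and all $z_0\in u\mathbb Z$:

- $z_L=z_0+uF(a,b)$, and
- every $z_t$ and every $z_{t-1}+c_t$ lies within $W$ of $z_0$.

Note that $|c_t|\le2W$. A *split formula* of height $h$ has all its leaves at depth $h$. Each leaf is a Boolean function of $a$ alone or of $b$ alone. Its gates are binary AND, binary OR, and XOR of at most $f$ inputs, where $f\ge2$.

The XOR gate below computes a count, uses it, and then erases it, as in reversible computation (Bennett, 1973). Ambainis et al. (2020) use a related recursion on counters for Dyck languages.

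**Lemma 5.** *A split formula of height $h$ is computed by a timetable with unit $2^{h+1}$, width $(f+1)2^{h+1}$ and length less than $3(2f)^h$.*

**Proof:** We use induction on $h$. For a leaf with value $\lambda(a)$, use the leg $(\lambda(a),2\mathbb Z)$. For a leaf with value $\lambda(b)$, use $(0,2\mathbb Z+\lambda(b))$ followed by $(0,2\mathbb Z)$.

Now let $u=2^h$ be the unit of the children $F_1,\dots,F_r$, and let $z_0\in2u\mathbb Z$. Running their timetables in succession leads to $z_0+us$, where $s=\sum_iF_i$.

For OR, append $(0,2u\mathbb Z)$. For AND, append $(-u,2u\mathbb Z)$.

For XOR, let $e=s\bmod2$ and proceed in three steps.

1. Append $(0,2u\mathbb Z)$, reaching $z_0+u(s+e)$.
2. Append timetables for $\neg F_1,\dots,\neg F_r$, reaching $z_0+u(r+e)$.
3. Append $(-ru,2u\mathbb Z)$, reaching $z_0+2ue$.

The negations in step 2 are split formulas of height $h-1$. To obtain them, apply De Morgan's laws at AND and OR gates, and negate one input at an XOR gate.

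Every child starts at a multiple of $u$ within $(f+1)u$ of $z_0$, and the new legs stay in that range. The children have width $(f+1)u$, so the new width is $2(f+1)u$. The lengths satisfy $L_0\le2$ and $L_h\le2fL_{h-1}+2$. Hence $L_h+1\le2f(L_{h-1}+1)\le3(2f)^h$. □

A class *simulates timetables* if, for each timetable of length $L$ and width $W$ computing $F$, there are targets $P(a)$ and instances $X(b)$ such that:

- both have $O(LW)$ points;
- $X(b)$ is computable in time polynomial in $LW$ from the sets $M_t$;
- the label of $X(b)$ under $P(a)$ is always $F(a,b)$, or always $1-F(a,b)$.

**Lemma 6.** *A class that simulates timetables is hard. This holds even if only the targets $P(a)$ and instances $X(b)$ of one timetable occur in each learning problem.*

**Proof:** Let $f=2^h$ and $N=f^h=2^{h^2}$. The inner product $\bigoplus_{i\le N}(a_i\wedge b_i)$ is a split formula of height $h+1$. Lemma 5 gives $LW\le48\cdot2^{h^2+4h}$. Choose the largest $h$ for which this bound guarantees at most $k$ points. Then

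$$N\ge k\,2^{-6h-O(1)}=k\,2^{-O(\sqrt{\log k})}.$$

For uniform $b$, the $2^N$ targets $P(a)$ are pairwise uncorrelated on $X(b)$. Lemma 1 gives the first property.

Next consider Boolean formulas of size at most $s$ on $m$ variables. By Spira (1971), and by duplicating subformulas, each is equivalent to a complete binary tree of alternating AND and OR levels with literals at its leaves. The depth is $O(\log s)$ and can be chosen to depend only on $s$.

Let $a$ list these literals and let $b$ be an assignment. Replace each leaf by a complete binary OR tree over the terms

$$[\text{$a$ puts the literal $\lambda$ at this leaf}]\wedge\lambda(b),$$

with one term for each of the $2m$ literals, repeating terms if necessary. This is a single split formula of height $O(\log(sm))$, and we may take $f=2$. So $LW$ is polynomial in $sm$, and the maps $a\mapsto P(a)$ and $b\mapsto X(b)$ form a prediction-preserving reduction. □

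### 6.2. Proof of correctness

From now on, runs start at $z_0=0$. Thus $F=0$ exactly when $z_L\le0$. A string $\pi$ over $\{?,1\}$ *fits* a string $\sigma$ over $\{0,1\}$ if there is a strictly increasing map from the positions of $\pi$ to those of $\sigma$ that sends each 1 to a 1.

**Lemma 7.** *For each timetable there are strings $\pi(a)$ and $\sigma(b)$ of length $O(LW)$ such that $\pi(a)$ fits $\sigma(b)$ exactly when $F(a,b)=0$.*

**Proof:** Put $\Lambda=2W+1$. Form a string that begins with $W$ zeros and in which position $t\Lambda+z$, for $1\le t\le L$ and $|z|\le W$, holds a 1 exactly when $z\in M_t$. Let $\pi$ be the concatenation over $t$ of $\Lambda+c_t-1$ question marks followed by a 1.

Consider the leftmost fit. If the first $t-1$ pieces of $\pi$ end at position $(t-1)\Lambda+z_{t-1}$, then the next 1 goes to the first 1 at or after $t\Lambda+z_{t-1}+c_t$. By the width bound, this is position $t\Lambda+z_t$. The fit therefore ends at $L\Lambda+z_L$. Let $\sigma$ consist of the first $L\Lambda$ letters of the string. □

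A list $S_1,\dots,S_m$ of sets of marks *occurs* in a word $y$ if there are positions $g_1<\dots<g_m$ with $y_{g_i}\in S_i$.

**Lemma 8.** *Let $v=v_1\cdots v_m$ and $y$ be words, and let $S_i$ be the set of marks dissimilar to $v_i$. Suppose that $y_1\notin S_1$, that consecutive sets $S_i$ are disjoint, and that a mark $e$ is similar to every $v_i$. Then $v$ matches $ye$ exactly when $S_1,\dots,S_m$ does not occur in $y$.*

**Proof:** Suppose the list occurs at $g_1<\dots<g_m$. In a legal alignment, $[l_i,r_i]$ does not contain $g_i$. Hence $l_i\le g_i$ implies $r_i<g_i$, and so $l_{i+1}\le g_i<g_{i+1}$. Since $l_1=1$, induction gives $r_m<g_m$. This contradicts $r_m=|y|+1$.

Now suppose the list does not occur. Let $g_0=1$, and let $g_i$ be the first position after $g_{i-1}$ whose letter lies in $S_i$. Let $i^*$ be the first index for which there is no such position in $y$. Pair $v_i$ with

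- $[g_{i-1},g_i-1]$ if $i<i^*$,
- $[g_{i-1},|y|+1]$ if $i=i^*$,
- the final letter $e$ if $i>i^*$.

For $i\le i^*$, the hypotheses ensure that the letter at $g_{i-1}$ is not in $S_i$. Neither is any other letter paired with $v_i$. So the alignment is legal. □

**Proof [Theorem 4]:** We may assume that $G$ is one of the three forbidden graphs, on marks $\mathsf A,\mathsf B,\mathsf C,\mathsf D$. Place all points in the interval $(0,1)$, so that only the marks matter. Take $\pi$ and $\sigma$ from Lemma 7, and use the following table.

| Graph | Block for 0 | Block for 1 | Set for ? | Set for 1 |
|---|---|---|---|---|
| Claw with center $\mathsf C$ | $\mathsf{BA}$ | $\mathsf{DBA}$ | $\{\mathsf B\}$ | $\{\mathsf D\}$ |
| Cycle $\mathsf{ABCD}$ | $\mathsf{BA}$ | $\mathsf{DBA}$ | $\{\mathsf B\}$ | $\{\mathsf D\}$ |
| Path $\mathsf{ABCD}$ | $\mathsf{CA}$ | $\mathsf{DA}$ | $\{\mathsf C,\mathsf D\}$ | $\{\mathsf D\}$ |

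Let $y$ be $\mathsf A$ followed by the blocks for the letters of $\sigma$. Form $S_1,\dots,S_m$ by replacing each letter of $\pi$ with its set followed by $\{\mathsf A\}$.

The set for a question mark meets every block, and the set for 1 meets exactly the blocks for 1. Each block contains $\mathsf A$ only at its end, so successive letters of $\pi$ must use different blocks. Hence the list occurs in $y$ exactly when $\pi$ fits $\sigma$.

*Case 1: the claw.* Write $S_i=\{s_i\}$. The target word is $\mathsf Cs_1\mathsf Cs_2\cdots s_m\mathsf C$ and the instance word is $y$. A legal alignment pairs each $s_i$ with an equal letter. Consecutive $s_i$ differ, so this gives an occurrence. Conversely, an occurrence extends to a legal alignment by pairing the copies of $\mathsf C$ with $[1,g_1],[g_1,g_2],\dots,[g_m,|y|]$.

*Case 2: the cycle.* The sets $\{\mathsf B\}$, $\{\mathsf D\}$ and $\{\mathsf A\}$ are the marks dissimilar to $\mathsf D$, $\mathsf B$ and $\mathsf C$, respectively. Choose each $v_i$ accordingly, and apply Lemma 8 with $e=\mathsf C$.

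*Case 3: the path.* The sets $\{\mathsf C,\mathsf D\}$, $\{\mathsf D\}$ and $\{\mathsf A\}$ are the marks dissimilar to $\mathsf A$, $\mathsf B$ and $\mathsf C$, respectively. Apply Lemma 8 with $e=\mathsf B$.

The label is $1-F$ in Case 1 and $F$ in Cases 2 and 3. So the class simulates timetables, and Lemma 6 applies. □

**Corollary 1.** *Let the marks be $0,\dots,q-1$, and let two marks be similar when they differ by at most a fixed integer $\Delta\ge1$. Then $\mathcal C^G_{k,n}$ is efficiently SQ learnable if and only if $q\le\Delta+2$.*

**Proof:** If $q\le\Delta+2$, at most one pair of marks is dissimilar, so $G$ is tame. Otherwise $0,1,\Delta+1,\Delta+2$ induce a path. □

## 7. Modifications for raw signatures

A signature is a finite sequence of reals. The *discrete Fréchet distance* between two signatures is the minimum, over alignments, of the largest difference between paired entries. For the *continuous* distance, interpolate both linearly and minimize over continuous nondecreasing traversals of the two curves (Alt & Godau, 1995).

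Both distances obey the triangle inequality and are computable in polynomial time. The continuous distance never exceeds the discrete one. In this section a concept is the closed unit ball around a signature of length at most $k$, and instances have length at most $n$.

### 7.1. Separated examples

**Theorem 5.** *The following hold for either Fréchet distance.*

1. *If all negative examples are promised to lie at distance more than 3 from the target, unit balls are efficiently SQ learnable.*
2. *If they are promised only to lie at distance at least 3, unit balls are hard, even when all entries are integers in $[-3,7]$.*

Part 1 is the triangle inequality. For part 2 we borrow from Buchin et al. (2019) the use of oscillations of graded heights to keep two curves in step.

**Proof:** *Part 1.* The ball of radius 2 around any positive example has error zero. Draw $\lceil(2/\epsilon)\ln(1/\delta)\rceil$ unlabeled examples, and consider their balls of radius 2 together with the empty concept. With probability at least $1-\delta$, one of these has error at most $\epsilon/2$. Select the best using queries of tolerance $\epsilon/4$.

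*Part 2.* Fix a timetable. By Lemma 6, it suffices to build signatures of length $O(LW)$ whose discrete distance is at most 1 when $F=0$, and whose continuous distance is at least 3 when $F=1$.

The instance consists of *teeth* $\langle h\rangle=(0,h,-2)$ of heights $h\in\{2,4,6\}$. The target consists of *large teeth* $[h]=(1,h,-3)$ with $h\in\{3,5,7\}$ and *small teeth* $o=(1,-1)$. Exponents denote repetition. For $t=1,\dots,L$, stage $t$ of the two signatures is

$$X_t=\langle4\rangle^{W}\,\langle2\rangle^{2W}\,\langle4\rangle^{2W}\,\langle h_{-W}\rangle\cdots\langle h_W\rangle\,\langle4\rangle^{W},$$

$$P_t=[3]^{2W+c_t}\;o^{2W}\;[3]^{2W}\,[5]^{2W}\,[7]\,[5]^{2W},$$

where $h_z=6$ if $z\in M_t$ and $h_z=4$ otherwise. Each $X_t$ has $\Lambda=8W+1$ teeth. Let $X$ and $P$ be the concatenations of their stages.

*Suppose that $F=0$.* Three moves keep paired entries within distance 1.

- A large tooth $[h]$ can be paired entry by entry with $\langle h\pm1\rangle$.
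- A small tooth can consume $\langle2\rangle$, by pairing $1$ with $0,2$ and $-1$ with $-2$.
- A small tooth can be skipped, by pairing both entries with the leading 0 of the next instance tooth.

Number the instance teeth relative to stage $t$, so that numbers outside $[1,\Lambda]$ refer to neighboring stages. Assume inductively that $P_t$ begins just after tooth $z_{t-1}$. Let $z_t-z_{t-1}-c_t\in[0,2W]$ of its small teeth each consume a tooth, and skip the others. The width bound gives the following table.

| Part of $P_t$ | Ends at tooth | Uses teeth within | Their heights |
|---|---|---|---|
| $[3]^{2W+c_t}$ | $2W+z_{t-1}+c_t$ | $[1-W,3W]$ | 2 or 4 |
| $o^{2W}$ | $2W+z_t$ | $[W+1,3W]$ | 2 |
| $[3]^{2W}$ | $4W+z_t$ | $[W+1,5W]$ | 2 or 4 |
| $[5]^{2W}$ | $6W+z_t$ | $[3W+1,7W]$ | 4 or 6 |
| $[7]$ | $6W+1+z_t$ | that tooth only | 6 |
| $[5]^{2W}$ | $\Lambda+z_t$ | $[5W+2,\Lambda+W]$ | 4 or 6 |

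Every move is allowed, and the induction continues. Since $z_L=0$, the signatures end together. Their discrete distance is therefore at most 1.

*Suppose that the continuous distance is less than 3.* The peak of a large tooth must be paired with a positive value, and its valley with a negative value. The instance curve is positive on exactly one interval per tooth. So the peaks of successive large teeth go to strictly later instance teeth. A peak of height 7 needs a value above 4, so it goes to a tooth of height 6.

Let $j_t$ be the index in $X$ of the tooth that receives the $t$th copy of $[7]$. Counting large teeth gives

$$j_1\ge6W+1+c_1,\qquad j_t\ge j_{t-1}+\Lambda+c_t,\qquad j_L+2W\le L\Lambda .$$

The first tooth of height 6 at or after $(t-1)\Lambda+6W+1+z_{t-1}+c_t$ has index $(t-1)\Lambda+6W+1+z_t$. By induction, $j_t$ is at least this index. The last inequality now gives $z_L\le0$, so $F=0$. □

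### 7.2. Real intensities

Without a separation promise, real entries give a stronger bound.

**Theorem 6.** *Let $k\ge21$ and $n\ge k^3$. For either Fréchet distance, every SQ algorithm for unit balls has cost at least $n^{r/3}$, where $r=\lfloor(k-5)/16\rfloor$. For the discrete distance and fixed $\epsilon,\delta$, cost $n^{O(k)}$ is achievable.*

**Proof:** Put $m=\lfloor n/(2k)\rfloor$, $T=2m$ and $\gamma=1/(T+2)$. For $b\in\{0,1\}^m$, let

$$(d_1,\dots,d_T)=(b_1,\dots,b_m,1-b_1,\dots,1-b_m).$$

A *block* lists, for $j=1,\dots,T$, the two entries $j\gamma$ and $-(1-d_j)(T+1-j)\gamma$. It ends with a top entry and then $-1$. The top entry is $(T+1)\gamma$ in odd-numbered blocks and 1 in even-numbered blocks. The instance $X(b)$ has $3r+1$ blocks, so its length is $(3r+1)(4m+2)\le n$.

For $\theta>0$, let $\mathrm{up}(\theta)$ mean "go to the next entry that is at least $\theta$", and let $\mathrm{down}(\theta)$ mean "go to the next entry that is at most $-\theta$". For now, imagine that the blocks continue forever. *Lookup $j$* is the sequence

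$$\mathrm{up}(j\gamma),\quad\mathrm{down}((T+1-j)\gamma),\quad\mathrm{up}((T+1)\gamma),\quad\mathrm{down}(1).$$

From the end of block $s$, it leads to the end of block $s+1+d_j$. Indeed, if $d_j=0$ its second instruction stops at once. If $d_j=1$, the later dips are too shallow, so that instruction runs to the end of block $s+1$. Also, the pair $\mathrm{up}(1),\mathrm{down}(1)$ leads from the end of block $s$ to the end of block $s+2-(s\bmod2)$.

For an $r$-element set $J\subseteq\{1,\dots,m\}$, consider the following program. Perform lookup $j$ for each $j\in J$, then $\mathrm{up}(1),\mathrm{down}(1)$, and then lookup $m+j$ for each $j\in J$. With $\nu=\sum_{j\in J}b_j$, it finishes at the end of block

$$3r+2-\big((r+\nu)\bmod2\big).$$

So it finishes inside $X(b)$ exactly when $r+\nu$ is odd.

Encode $\mathrm{up}(\theta)$ by the entry $1+\theta$ and $\mathrm{down}(\theta)$ by $-1-\theta$. Put zeros before, between and after these entries. This gives a target $P(J)$ of length $16r+5\le k$.

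All instance entries lie in $[-1,1]$. If the program finishes inside $X(b)$, pair each instruction with the entry where it stops, and let the zeros cover the rest. The discrete distance is then at most 1.

Conversely, suppose the continuous distance is at most 1. Then the instructions are satisfied, in order, by points of the instance curve. Move each point to the most extreme vertex of the maximal interval on which the curve keeps its sign. The instructions alternate in sign, so these vertices are in strictly increasing order. Hence the greedy program also finishes inside $X(b)$.

For uniform $b$, we thus have $\binom mr\ge(m/r)^r\ge n^{r/3}$ pairwise uncorrelated concepts. Lemma 1 gives the lower bound.

For the upper bound, consider $m'$ unlabeled signatures. A discrete ball's behavior on them depends only on where each target entry lies among the at most $2m'n$ numbers $x\pm1$, with $x$ a sampled entry. So there are at most $k(4m'n+1)^k$ behaviors, and the VC dimension is $O(k\log(kn))$. By Blumer et al. (1989), for fixed $\epsilon,\delta$ there is an $m'=O(k\log(kn))$ such that, with probability $1-\delta$, every ball that behaves like the target has error at most $\epsilon/2$. Test one ball per behavior with tolerance $\epsilon/4$, and return the best. □

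## 8. Concluding remarks

Under order-preserving matching, the efficient statistical query learning of Goldman and Scott extends to precisely the tame graphs of marks. A point can record a rise, a fall, or an ambiguous change that resembles both. Four graded magnitudes are already too many.

Three questions remain. First, for a fixed graph that is not tame, we do not know whether the SQ cost is $2^{\Theta(k)}$; our lower bound loses a factor $2^{O(\sqrt{\log k})}$ in the exponent. Second, the hard patterns of Theorem 4 put all their points in one unit interval, and the dependence on the number of points per unit length is not determined here. Third, the lower bounds are for worst-case distributions, and do not rule out success on the signatures that a robot actually encounters.
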